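\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Amb}{\mathcal{G}}
\newcommand{\zI}{z_{\mathrm{I}}}
\newcommand{\zII}{z_{\mathrm{II}}}
\newcommand{\zIII}{z_{\mathrm{III}}}

\begin{document}

\title{Distributionally Robust Contracts and\\ Direct Proofs of Their Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of both theorems of Zhang (2023) on distributionally
robust principal agent problems. The first bounds the optimality gap of a
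surjective contract family by means of a game in which the contract parameter
is chosen after the output is seen. It follows from one substitution. The
theorem requires the principal to be committed to her decision rule in that
game, as she is in Zhang's applications. If the game is played without
commitment, as its displayed formulation suggests, we show that the statement
is false. The second theorem says that affine contracts are optimal when
surplus is convex and one type is both least efficient and least productive.
We prove it, under weaker hypotheses, by using one inequality twice, with no
auxiliary game or minimax argument. For deterministic output and worst-case
types, we also show that the first bound is exact and that the condition on
types in the second theorem is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A principal (she) offers an agent (he) a contract $w$ that pays $w(y)\ge 0$ for
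output $y$. The agent privately knows his type $t\in T$. He picks an action
$(F,c)$ from his technology $\A_t$, bears the cost $c$, and produces a random
output with distribution $F$. The principal values output by a function $u$,
and knows only that the distribution of $t$ belongs to a set $\Amb$. In the
formulation of \citet{Zhang2023}, the players solve
\begin{align}
\text{Principal's Problem:}\quad &
 \sup_{w\in\W}\ \inf_{G\in\Amb}\ \E_{t\sim G}[v_t(w)],\label{eq:principal}\\
\text{Agent's Problem:}\quad &
 \max_{(F,c)\in\A_t}\ \E_F[w(y)]-c.\label{eq:agent}
\end{align}
Here $\W$ is a family of contracts, and $v_t(w)$ is the value of
$\E_F[u(y)-w(y)]$ at the action chosen in \eqref{eq:agent}. The question is how
much the principal loses by confining herself to $\W$.

\paragraph{The Two Theorems} Zhang's main theorem (Section 2.1 there, Theorem
\ref{thm:main} here) bounds this loss for every surjective family. The main
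application (Section 3.1 there, Theorem \ref{thm:affine} here) gives conditions
under which affine contracts lose nothing. We prove both from the definitions,
independently of each other.

\paragraph{On Commitment} The first theorem refers to an auxiliary game, Game
III, which the source describes in two incompatible ways. In its displayed
program, the principal chooses the payment freely once effort is sunk. In its
evaluation of the game in Section 3.1, she follows a payment rule to which the
agent responds. Under the first description the theorem is false (Observation
\ref{obs:commitment}). We prove it under the second, which gives Game III
exactly the value asserted for it in Zhang's comparison lemma (Observation
\ref{obs:same}).

\subsection{Relationship to Earlier Work}

The closest work is \citet{Zhang2023}, and we know of no other proof of either
theorem. There, the first theorem is deduced from a lemma that compares six game
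values and is proved in four claims. The idea that surjectivity makes every
payment available at every output is Zhang's, and appears in the third of these
claims. Our proof shows that this idea suffices alone. For the second theorem,
Zhang applies the first, splits the resulting bound into an adjustability gap
and an information rent, and removes these by a geometric argument and a
minimax argument, respectively. We use the same contract but verify it directly.

Our tools are standard. The bound of profit by social surplus can be found in
textbooks such as \citet{Laffont2002}. Break-even shares are a routine device in
the analysis of linear contracts, as in \citet{Dutting2019}. Observation
\ref{obs:commitment} is an instance of the hold-up problem \citep{Grout1984}.
The contract in Section \ref{sec:exact} is the familiar debt contract from the
theory of limited liability; see \citet{Sappington1983} and \citet{Innes1990}.

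Linear or affine contracts are also known to be worst-case optimal when the
agent may have unknown extra actions \citep{Carroll2015}, when only mean outputs
are known \citep{Dutting2019,Zuo2026}, and when output probabilities lie in
certain uncertainty sets \citep{Yu2020}. Those results concern particular
uncertainty structures, and we do not use them.

\subsection{Contributions}

\begin{enumerate}
\item The General Bound: We prove the main theorem in one step, for arbitrary
ambiguity sets, utilities and output distributions, and we identify the
commitment assumption that it needs.
\item Affine Optimality: We replace the proof of the second theorem, including
all three lemmas behind it, by two uses of inequality \eqref{eq:key}. This is
the larger simplification. The same lines cover random output, finite action
sets and some non-convex technologies.
\item Converses: For deterministic output and worst-case types, we show that the
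general bound is an equality, and we compute the exact loss from affine
contracts under convex surplus.
\end{enumerate}

\section{Bounding the Optimality Gap of a Surjective Contract Family}
\label{sec:framework}

We keep the standing assumptions of \citet{Zhang2023}, grouped as follows. The
symbol $\delta_x$ denotes the point mass at $x$.

\begin{assumption}[Technologies]\label{as:tech}
Outputs lie in $Y\subseteq\mathbb{R}$. Costs and mean outputs are nonnegative.
Every $\A_t$ contains the outside action $(\delta_0,0)$ and some action with
$\E_F[y]>c$. The sets $\A_t$ and $\Amb$ are common knowledge.
\end{assumption}

\begin{assumption}[Payments and Ties]\label{as:pay}
Payments lie in $P\subseteq[0,\infty)$. Among his best responses, the agent
takes one that is best for the principal.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
The expectations below exist, and the extrema written as $\max$ or $\min$ are
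attained.
\end{assumption}

Theorem \ref{thm:main} allows any $P$. In the examples and in Section
\ref{sec:affine}, $P=[0,\infty)$. For a function $f_t$ of the type, write
\[
\Phi(f_t):=\inf_{G\in\Amb}\E_{t\sim G}[f_t].
\]
This operator is monotone and leaves constants unchanged.

\begin{definition}
Let $\W_0$ be the set of all contracts $w\colon Y\to P$ consistent with the
assumptions, and let $\zI(\W)$ be the value of \eqref{eq:principal}. The
\emph{optimality gap} of $\W\subseteq\W_0$ is $\zI(\W_0)-\zI(\W)\ge0$. The
family is \emph{optimal} if its gap is zero.
\end{definition}

\subsection{The General Bound}

\begin{definition}
A family $\W=\{\omega(\cdot,\theta):\theta\in\Theta\}\subseteq\W_0$ is
\emph{surjective} if, for all $y\in Y$ and $p\in P$, some $\theta\in\Theta$
satisfies $\omega(y,\theta)=p$.
\end{definition}

\begin{theorem}[Zhang]\label{thm:main}
Let $\W$ be surjective, and let $\zIII(\W)$ be the value of Game III below. The
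optimality gap of $\W$ is at most $\zIII(\W)-\zI(\W)$. In particular, $\W$ is
optimal whenever $\zI(\W)=\zIII(\W)$.
\end{theorem}

\paragraph{Game I:} This is the original problem, with value
$\zI(\W)=\sup_{w\in\W}\Phi(v_t(w))$.

\paragraph{Game II:} The contract may depend on the type, so the value is
$\zII(\W)=\Phi(\sup_{w\in\W}v_t(w))$. We need this game only for comparison with
the source.

\paragraph{Game III:} The parameter may depend on the type and on the output.
Knowing $t$, the principal commits to a decision rule $\sigma\colon Y\to\Theta$.
The agent acts, output $y$ is realized, and the parameter is set to $\sigma(y)$.
The payment is thus $w_\sigma(y):=\omega(y,\sigma(y))$. Every rule with
$w_\sigma\in\W_0$ is allowed, and the value is
\begin{equation}\label{eq:III}
\zIII(\W)=\Phi\Big(\sup_\sigma v_t(w_\sigma)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
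Fix $w\in\W_0$. For each $y$, surjectivity gives a parameter $\tau(y)$ with
$\omega(y,\tau(y))=w(y)$. Then $w=w_\tau$, so
$v_t(w)\le\sup_\sigma v_t(w_\sigma)$ for every $t$. Applying $\Phi$ and taking
the supremum over $w$ gives $\zI(\W_0)\le\zIII(\W)$. Now subtract $\zI(\W)$.
\end{proof}

\subsection{The Value of Game III}

We now check that Theorem \ref{thm:main} has the full strength of the original,
and that commitment cannot be dropped.

\begin{observation}\label{obs:same}
The substitution above shows that the schedules $w_\sigma$ are exactly the
members of $\W_0$. Hence $\zIII(\W)=\zII(\W_0)$. Zhang's comparison lemma asserts
this same identity. So every interpretation of Game III under which that lemma
holds gives precisely the bound of Theorem \ref{thm:main}.
\end{observation}

In its applications, the source evaluates Game III by the maximal social surplus
$S_t:=\max_{(F,c)\in\A_t}(\E_F[u(y)]-c)$. Under any contract, the outside action
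earns the agent at least $0$, so his chosen action has $\E_F[w(y)]\ge c$.
Therefore
\begin{equation}\label{eq:surplus}
v_t(w)\le S_t\qquad\text{for all }t\in T,\ w\in\W_0.
\end{equation}
It follows that $\zIII(\W)\le\Phi(S_t)$. Thus Theorem \ref{thm:main} also holds
if $\zIII(\W)$ is taken to mean $\Phi(S_t)$.

\begin{observation}\label{obs:commitment}
Suppose instead that the principal maximizes $u(y)-w$ after seeing $y$, and that
the agent anticipates this, as in the source's displayed program for Game III.
Then both conclusions of the theorem fail. Take $u(y)=y$ and a single type who
produces $2c$ at any cost $c\in[0,1]$. Let $\W$ be the surjective family of
constant contracts. A constant payment induces $c=0$, so $\zI(\W)=0$. The
uncommitted principal pays $0$ after every output, so her Game III value is also
$0$. Yet $w(y)=y/2$ leaves the agent indifferent among all actions, induces
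$c=1$, and earns her $1$. The optimality gap is therefore at least $1$.
\end{observation}

\section{Optimality of Affine Contracts}\label{sec:affine}

Let $u(y)=y$ and $Y\subseteq[0,\infty)$. An \emph{affine} contract has the form
$\theta_0+\theta y$ with $\theta_0\ge0$ and $\theta\in[0,1]$. It is
\emph{linear} if $\theta_0=0$.

\subsection{Convex Surplus and a Bottleneck Type}

In Zhang's convex model, type $t$ produces the deterministic output $g_t(c)$ at
cost $c\in[0,\bar c_t]$, where $g_t(0)=0$, $g_t'\ge1$ and $g_t''\ge0$. We need
only that the largest output has the lowest average cost.

\begin{definition}\label{def:top}
An action of type $t$ with mean output $\bar y_t>0$ and cost $\bar c_t$ is a
\emph{top action} if, with $r_t:=\bar c_t/\bar y_t$, every action in $\A_t$ with
mean output $m$ and cost $c$ satisfies
\[
m\le\bar y_t\qquad\text{and}\qquad c\ge r_t\,m.
\]
When all types have top actions, a type $t^*$ is a \emph{bottleneck} if
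$r_{t^*}\ge r_t$ (least efficient) and $\bar y_{t^*}\le\bar y_t$ (least
productive) for all $t$.
\end{definition}

Some action has $m>c$ by Assumption \ref{as:tech}, so $r_t<1$. In the convex
model, full effort is a top action, because both inequalities follow from the
chord bound $g_t(c)\le(c/\bar c_t)\,g_t(\bar c_t)$. Zhang's theorem is stated in
the \emph{purely robust} setting, where $\Amb$ contains every $\delta_t$. It is
therefore a special case of the following.

\begin{theorem}\label{thm:affine}
Suppose that every type has a top action, that $t^*$ is a bottleneck, and that
$\delta_{t^*}\in\Amb$. Then $w^*(y)=r_{t^*}y$ is optimal among all contracts. In
particular, the linear and affine families are optimal.
\end{theorem}

\begin{proof}
For $\theta\ge r_t$, every action of type $t$ satisfies
\begin{equation}\label{eq:key}
\theta m-c\ \le\ (\theta-r_t)\,m\ \le\ (\theta-r_t)\,\bar y_t,
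\end{equation}
with equality throughout at the top action.

Taking $\theta=1$ gives $S_t=(1-r_t)\bar y_t$. Taking $\theta=r_{t^*}$ shows that
the top action of every type is a best response to $w^*$. By favorable
tie-breaking,
\[
v_t(w^*)\ \ge\ (1-r_{t^*})\,\bar y_t\ \ge\ (1-r_{t^*})\,\bar y_{t^*}\ =\ S_{t^*}
\qquad\text{for all }t.
\]
So $w^*$ guarantees $S_{t^*}$. By \eqref{eq:surplus}, no contract earns more than
$S_{t^*}$ against $\delta_{t^*}$.
\end{proof}

\subsection{Exact Gaps for Deterministic Output}\label{sec:exact}

Both theorems are now proved. In the setting of Zhang's second theorem, each has
a converse.

\begin{proposition}\label{prop:exact}
Suppose that output is deterministic and that $\Amb$ contains every $\delta_t$.
\begin{enumerate}
\item[(a)] For every surjective $\W$, we have $\zI(\W_0)=\zIII(\W)=\min_tS_t$.
Thus the bound in Theorem \ref{thm:main} is an equality.
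\item[(b)] If every type has a top action, the optimality gap of the affine
family, and of the linear family, is
\begin{equation}\label{eq:gap}
\min_t\big[(1-r_t)\,\bar y_t\big]-\Big[\min_t(1-r_t)\Big]\Big[\min_t\bar y_t\Big].
\end{equation}
It is zero if and only if there is a bottleneck type.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $s=\min_tS_t$ and offer $w(y)=\max\{y-s,0\}$. An action of type $t$ with
output $y$ and cost $c$ earns him $\max\{y-c-s,-c\}\le S_t-s$. A
surplus-maximizing action attains this bound, so it is a best response. Its
output satisfies $y\ge S_t\ge s$, so it leaves the principal $s$. Hence
\[
s\le\zI(\W_0)\le\zIII(\W)\le\Phi(S_t)=s.
\]

(b) The offset $\theta_0$ costs the principal money and does not affect the
choice in \eqref{eq:agent}, so we may set it to $0$. Suppose $\theta<r_t$ for some
$t$. Every action of that type with $m>0$ has
$\theta m-c\le(\theta-r_t)m<0$. He therefore produces nothing, and the principal's
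worst-case payoff is $0$. If instead $\theta\ge\max_tr_t$, then \eqref{eq:key}
and favorable tie-breaking give her $(1-\theta)\bar y_t$ from each type $t$. So
the best affine contract guarantees $(1-\max_tr_t)\min_t\bar y_t$. Together with
(a) and $S_t=(1-r_t)\bar y_t$, this gives \eqref{eq:gap}. The factors $1-r_t$ and
$\bar y_t$ are positive and the minima are attained. Hence \eqref{eq:gap}
vanishes exactly when one type minimizes both factors.
\end{proof}

\subsection{Extensions and Limits}

\paragraph{Random Output.} Theorem \ref{thm:affine} already allows it. In
particular, suppose that the largest mean output at cost $c$ is a function
$g_t(c)$ as in the convex model. Then $m\le g_t(c)$ for every action, and the
chord bound again supplies a top action.

\paragraph{Affine Utility.} Let $u(y)=\alpha y+\beta$ with $\alpha,\beta\ge0$. If
$\alpha\ge r_{t^*}$, use $\theta=\alpha$ in place of $\theta=1$ in the proof of
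Theorem \ref{thm:affine}. The same $w^*$ then guarantees
$(\alpha-r_{t^*})\bar y_{t^*}+\beta=S_{t^*}$. If $\alpha<r_{t^*}$, then
$S_{t^*}=\beta$, which the zero contract guarantees. A linear contract is optimal
in both cases.

\paragraph{The Ambiguity Set.} The hypothesis $\delta_{t^*}\in\Amb$ cannot simply
be deleted. Let $g_1(c)=2c$ and $g_2(c)=4c$ on $[0,1]$, so that type 1 is a
bottleneck, and let $\Amb$ contain only the uniform distribution. A linear
contract earns $0$ for $\theta<1/4$, earns $2(1-\theta)$ for
$1/4\le\theta<1/2$, and earns $3(1-\theta)$ for $\theta\ge1/2$. So no affine
contract earns more than $3/2$. Now pay $1$ for output $2$, pay $3/2$ for output
$4$, and pay nothing otherwise. Both types exert full effort, and the principal
earns $(1+5/2)/2=7/4$.

\section{The Old and New Proofs Side by Side}

Table \ref{tab:compare} lists what each proof depends on. The quantities in the
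original proof of Theorem \ref{thm:affine} can be recovered afterwards. For the
affine family $\W$, under the hypotheses of that theorem,
\[
S_{t^*}=\zI(\W)\le\zII(\W)\le\zII(\W_0)=\zIII(\W)\le\Phi(S_t)\le S_{t^*}.
\]
So the adjustability gap $\zIII(\W)-\zII(\W)$ and the information rent
$\zII(\W)-\zI(\W)$ are both zero.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lp{6.3cm}p{5.3cm}}
\toprule
Result & \citet{Zhang2023} & This paper\\
\midrule
Theorem \ref{thm:main} &
Four claims relating six game values; an extensive form and subgame perfection &
The substitution $w=w_\tau$\\[6pt]
Theorem \ref{thm:affine} &
The first theorem; a geometric lemma for the adjustability gap; a minimax lemma
for the information rent &
The surplus bound \eqref{eq:surplus}; inequality \eqref{eq:key} at
$\theta=1$ and $\theta=r_{t^*}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab:compare}
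\end{table}

\section{Conclusion}

A surjective family can reproduce any contract once its parameter is allowed to
follow the output. For a committed principal, this fact is the whole proof of the
general bound. Affine optimality does not need that bound: the bottleneck's
break-even share makes every type produce his largest output, and it collects all
the surplus that the bottleneck can generate. Our converses use deterministic
output. We leave open the exact gap for random output and for general ambiguity
sets.

\end{document}
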